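# Online Multi-level Composition Optimization Reproduces the Sample-Average Solution at the Optimal Rate $\log N/N$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how closely an online first-order algorithm can reproduce the sample average approximation (SAA) of a composition of $T$ expectations. Each of the $N$ samples may be queried once, at one point per level. Near a nondegenerate solution, we give a method whose output is within $\mathcal O_T(\log N/N)$ of the SAA solution built from the same samples, with an exponential tail. The result covers every $T$, general convex constraints and dependent levels. When the limit law is Gaussian, it yields a Berry–Esseen bound of order $\log N/\sqrt N$. We prove that no online algorithm can improve either rate, logarithm included, even for $T=1$. We also prove that if the sample size is known only up to a factor of two, the distance to the SAA solution is at least of order $N^{-3/4}$.

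## 1 Introduction

Let $X$ be a closed convex set and $f_i:\mathbb R^{d_i}\to\mathbb R^{d_{i-1}}$, with $d_0=1$. The problem of interest is
$$\min_{x\in X}\ F(x)=f_1\circ\cdots\circ f_T(x),\qquad f_i(y)=\mathbb E[G_i(y,\xi)].\tag{1}$$
Write $\nabla f_i$ for the transposed Jacobian, let $J_i(y,\xi)$ be an unbiased estimate of it, and let $\xi_1,\xi_2,\dots$ be i.i.d. In round $k$, an *online algorithm* selects one point per level, using its past observations and independent randomness. At these points it observes $J_i(\cdot,\xi_k)$ for $i\ge1$ and the inner values $G_i(\cdot,\xi_k)$ for $i\ge2$. It has no other access to $\xi_k$. The offline benchmark is the SAA problem
$$\min_{x\in X}\ f_{1,N}\circ\cdots\circ f_{T,N}(x),\qquad f_{i,N}=\frac1N\sum_{k=1}^NG_i(\cdot,\xi_k).\tag{2}$$

Balasubramanian, Ghadimi and Nguyen [3] were motivated by the level-independent limit theorems for (2) in [10, 12]. They obtained an online method with complexity $\mathcal O_T(\epsilon^{-4})$ for finding an $\epsilon$-stationary point, where $\mathcal O_T$ allows constants depending on $T$. They left central limit theorems and normal approximation open. Behind both their motivation and their open problem lies one question: *how much of the SAA solution is necessarily lost by working online?*

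**Main contributions.** We answer this question up to constants.

1. Algorithm 1 returns a point within $C(\log N+t)/N$ of every stationary point of (2), with probability at least $1-e^{-t}$ (Theorem 2.1). It therefore has the SAA limit law, Gaussian or not. In the smooth Gaussian case, its normal approximation error is $\mathcal O_T(\log N/\sqrt N)$ (Corollary 2.1). Theorem 2.2 treats problems with several stationary points.
2. Every online algorithm has worst-case distance $\Omega(\log N/N)$ from the SAA solution, and worst-case normal approximation error $\Omega(\log N/\sqrt N)$ (Theorem 3.1). In particular, the classical Berry–Esseen rate $N^{-1/2}$ cannot be attained online.
3. An algorithm that must answer at every time in $[N,2N]$ has worst-case distance $\Omega(N^{-3/4})$ (Theorem 3.2).

**Comparisons to related works.** The multi-level analyses in [3, 16, 20] concern stationarity rather than limit laws. For two levels, Zhao and Liu [25] prove asymptotic normality without a rate.

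For $T=1$, averaged stochastic gradient descent has the SAA covariance [19], with a remainder of order $N^{-2/3}$ in root mean square [2]. Sheshukova et al. [23], building on [21], obtain the rate $N^{-1/4}$ to the limiting Gaussian. Their faster rates refer to an $N$-dependent covariance or to the bootstrap. Butyrin et al. [7] reach the exponent $1/2$ for *linear* recursions. Our lower bound is caused by nonlinearity and is consistent with that result. Under constraints, efficient online methods are known when there is an active manifold [9, 11]. The methods of [13, 17] compete with SAA by evaluating samples at two points. To our knowledge, the rates in Table 1 are new already for $T=1$.

| Method | Setting | Distance to SAA | Distance to the limiting Gaussian |
|---|---|---|---|
| [23] | $T=1$, $X=\mathbb R^d$ | – | $N^{-1/4}$ |
| [25] | $T=2$ | – | $o(1)$ |
| Algorithm 1 | any $T$, convex $X$ | $\mathcal O_T(\log N/N)$ | $\mathcal O_T(\log N/\sqrt N)$ |
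| Any online algorithm | any $T$ | $\Omega(\log N/N)$ | $\Omega(\log N/\sqrt N)$ |

*Table 1. The last column refers to the setting of Corollary 2.1(b).*

Several ingredients are borrowed. Tracking inner values inside a merit function follows [3, 14], and per-level dual variables appear in [24]. Geometric batch growth is from [8]. The extrapolated query is a form of implicit gradient transport [1]. Correcting more often near a deadline is familiar from re-solving policies [15]. The program (4) below is the classical approximation of SAA [22]. Lemma 3.2 is a version of the logarithmic design cost of Lai and Robbins [18].

### 1.1 Motivating Application

Mean–semideviation portfolio selection is a three-level problem [3, 20]. One return vector drives all of its stochastic levels, so their noises are dependent. The feasible set is a simplex, and an asset on the verge of entering the portfolio violates strict complementarity. The limit law is then typically non-Gaussian. Our assumptions allow both features.

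### 1.2 Organization

Section 2 presents the algorithm and its guarantees. Section 3 proves the lower bounds, and Section 4 concludes.

## 2 Multi-level Steered Averaging Method

Put $w_{T+1}(x)=x$, $p_0(x)=1$, and
$$w_i(x)=f_i(w_{i+1}(x)),\qquad p_i(x)=\nabla f_i(w_{i+1}(x))\,p_{i-1}(x),$$
so that $p_T=\nabla F$. We treat the intermediate quantities as unknowns. Let $\theta=(x,v)$ with $v=(w_T,\dots,w_2,p_1,\dots,p_{T-1})$, and let $V(x)$ be the exact value of $v$ at $x$. For $T=1$ there is no $v$.

Let $\pi_r$ be the projection onto the centered ball of radius $r$, and fix $R\ge1+\sup_{x\in X}\max_{0\le i<T}\|p_i(x)\|$. Let $h(\theta,\xi)$ have $w_i$-block $G_i(w_{i+1},\xi)$ and $p_i$-block $J_i(w_{i+1},\xi)\pi_R(p_{i-1})$. Define
$$g(\theta,\xi)=J_T(x,\xi)\pi_R(p_{T-1}),\qquad \Psi(\theta,\xi)=\big(x-g(\theta,\xi)/\beta,\ h(\theta,\xi)\big).$$
One oracle round evaluates $\Psi(\theta,\xi)$. Omitting $\xi$ denotes expectation, so on $X$ we have $h(x,V(x))=V(x)$ and $g(x,V(x))=\nabla F(x)$. Let $\Pi$ be the projection onto $\Theta=\{(x,v):x\in X\}$.

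> **Algorithm 1: Multi-level Steered Averaging Method**
>
> **Input:** $N\ge2$, $\beta>0$, $R$, $\delta,\rho\in(0,1]$, and $y_1\in\Theta$.
>
> **0.** Let $K$ be the largest integer with $2\sum_{j=1}^K\lceil(1+\delta)^{j-1}\rceil\le N$. Put $\ell_j=(1+\delta)^{\min\{j-1,\,2K-j\}}$ and $m_j=\lceil\ell_j\rceil$. Increase $m_K$ so that $\sum_{j\le2K}m_j=N$. Let $n_j=\sum_{i\le j}m_i$.
>
> **For** $j=1,\dots,2K$:
>
> **1.** Let $\bar\Psi_j$ be the mean of $\Psi(y_j,\xi)$ over the next $m_j$ samples. Update
> $$\theta_j=\frac1{n_j}\sum_{i\le j}m_iy_i,\qquad z_j=\frac1{n_j}\sum_{i\le j}m_i\bar\Psi_i,\qquad u_j=\Pi(z_j).$$
> **2.** If $j<K$, set $y_{j+1}=\Pi(\bar\Psi_j)$. If $K\le j<2K$, set
> $$y_{j+1}=\theta_j+\pi_\rho\Big(\frac{n_{j+1}}{m_{j+1}}(u_j-\theta_j)\Big).$$
> **Output:** the $x$-component $x^N$ of $u_{2K}$.

The idea is that $z_j$ approximates the *sample* version of $\Psi$ at $\theta_j$ to second order. So the algorithm knows the SAA optimality residual at one point, the mean of its own queries. In the second half it steers that mean toward a zero of the residual. The batches shrink, so that each one corrects the noise left by its predecessors while adding less noise of its own.

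The method stores only running sums and uses $\mathcal O(\log N)$ projections. Its queries may leave $X$ by at most $\rho$, and its output is feasible. The schedule satisfies
$$\ell_j\le m_j\le8\ell_j,\qquad n_K\ge N/2,\qquad \ell_K\ge\delta N/32,\qquad K=\mathcal O(\delta^{-1}\log N).$$

Fix a stationary point $x^*$ of (1). Stars denote values at $x^*$, and $\theta^*=(x^*,V(x^*))$.

**Assumption 2.1.** The maps $f_2,\dots,f_T$ and $\nabla f_1,\dots,\nabla f_T$ are $L$-Lipschitz. Each $\nabla f_i$ is differentiable at $w^*_{i+1}$, with Taylor remainder at most $L\|y-w_{i+1}^*\|^2$ at every $y$. If $T\ge2$, then $X$ is bounded.

**Assumption 2.2.** With $H=\nabla^2F(x^*)$ and some $\mu>0$:

- (i) $\langle d,Hd\rangle\ge2\mu\|d\|^2$ for $d\in X-X$;
- (ii) $\langle\nabla F(x)-\nabla F(x^*),x-x^*\rangle\ge\mu\|x-x^*\|^2$ for $x\in X$.

**Assumption 2.3.** The centered oracle output $\nu_i(y,\xi)$ at level $i$ satisfies, for all $y$,
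$$\|\nu_i(y,\cdot)\|_{L^2}\le\sigma,\qquad \|\nu_i(y,\cdot)-\nu_i(w^*_{i+1},\cdot)\|_{L^2}\le\sigma\|y-w^*_{i+1}\|.$$
We call the noise *sub-Gaussian* if both bounds hold in the norm $\|Y\|_{\psi_2}=\inf\{s>0:\mathbb Ee^{\|Y\|^2/s^2}\le2\}$.

The remainder condition holds, after enlarging $L$, if the second derivatives are locally Lipschitz. Assumption 2.2 holds if $F$ is $2\mu$-strongly convex on $X$. No level has to be convex, and no independence between levels is required.

The influence of one sample on $\nabla F(x^*)$ is $\zeta(\xi)=\dot p_T$, where $\dot w_{T+1}=0$, $\dot p_0=0$, and
$$\begin{aligned}\dot w_i&=\nabla f_i(w^*_{i+1})^\top\dot w_{i+1}+G_i(w^*_{i+1},\xi)-w_i^*,\\ \dot p_i&=\nabla f_i(w^*_{i+1})\dot p_{i-1}+\nabla^2f_i(w^*_{i+1})[\dot w_{i+1}]\,p^*_{i-1}+J_i(w^*_{i+1},\xi)p^*_{i-1}-p_i^*.\end{aligned}\tag{3}$$
Let $\bar\zeta_N=N^{-1}\sum_k\zeta(\xi_k)$ and $\Sigma=\operatorname{Cov}\zeta(\xi)$. Define
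$$S(q)=\operatorname*{argmin}_{x\in X}\ \langle\nabla F(x^*)+q,x-x^*\rangle+\tfrac12\langle x-x^*,H(x-x^*)\rangle.\tag{4}$$
By Assumption 2.2(i), $S$ is well defined and Lipschitz, and $S(0)=x^*$.

Below, $C$ denotes constants depending on $T,L,\mu,\sigma,\|y_1-\theta^*\|$ and the parameters $R,\beta,\rho,\delta$, but never on $N$.

Let $\Psi_0$ be the affine approximation of $\Psi$ at $\theta^*$. Put $r=\Psi-\Psi_0$ and $\varepsilon(\theta,\xi)=\Psi(\theta,\xi)-\Psi(\theta)$. The maps $g,h$ are globally Lipschitz, and $\pi_R$ is inactive when $\|\theta-\theta^*\|\le1$. Hence, for a constant $\sigma'$ and all $\theta$,
$$\|r(\theta)\|\le C\|\theta-\theta^*\|^2,\qquad \|\varepsilon(\theta,\cdot)\|\le\sigma',\qquad\|\varepsilon(\theta,\cdot)-\varepsilon(\theta^*,\cdot)\|\le\sigma'\min\{1,\|\theta-\theta^*\|\}.\tag{5}$$
The last two bounds hold in $L^2$, and in $\psi_2$ for sub-Gaussian noise.

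We first show that the enlarged system is contractive.

**Lemma 2.1.** *Let Assumptions 2.1 and 2.2(i) hold, let $\beta$ be large enough, and put $\kappa=\mu/(4\beta)$.*

*a) There is a Lipschitz function $W\asymp\|\cdot-\theta^*\|$ on $\Theta$ such that $W(\Pi\Psi(\theta))\le(1-\kappa)W(\theta)$ whenever the $x$-component of $\theta$ satisfies the inequality in Assumption 2.2(ii).*

*b) There is a norm $\|\cdot\|_*\asymp\|\cdot\|$ in which every map $P_e=\Pi(\Psi_0(\cdot)+e)$ is a $(1-\kappa)$-contraction of $\Theta$. Its fixed point $\theta(e)$ is Lipschitz in $e$. The $x$-component of $\theta(e)$ is $S(Ze)$, for a linear map $Z$ with $Z\varepsilon(\theta^*,\xi)=\zeta(\xi)$.*

*Proof.* Number the blocks of $v$ in the order listed. Block $l$ of $h$ is an $L_1$-Lipschitz function of $x$ and the earlier blocks, for some $L_1$. In the norm $|v|^2=\sum_l(1+4L_1^2)^{-l}\|v_l\|^2$, the map $h(x,\cdot)$ is therefore $\frac12$-Lipschitz. So is its derivative $h_v$ at $\theta^*$.

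We compare two points $\theta,\theta'\in\Theta$ and treat both parts together. For a), take $\theta'=\theta^*$. For b), replace $g,h$ by the affine maps forming $\Psi_0+e$, and replace $V$ by the affine solution of $v=h(x,v)$. Let $\Delta$ denote differences between the two points, and let $+$ denote the image under the map in question. Put
$$a=\|\Delta x\|,\qquad b=|\Delta v-\Delta V(x)|,\qquad c=\|\Delta x_+-\Delta x\|.$$
The reduced map $g(x,V(x))$ is $\nabla F$ in a), and is affine with slope $H$ in b). In both cases, for some $M$ independent of $\beta$ and $e$,
$$\langle\Delta g,\Delta x\rangle\ge\mu a^2-Mab,\qquad\|\Delta g\|^2\le M^2(a^2+b^2),\qquad b_+\le b/2+Mc.$$
The last bound follows by adding and subtracting $\Delta V(x)=\Delta h(x,V(x))$. Firm nonexpansiveness of the projection and Young's inequality give
$$\begin{aligned}a_+^2&\le a^2-c^2-\tfrac2\beta\langle\Delta g,\Delta x_+\rangle\\&\le\Big(1-\frac\mu\beta+\frac{2M^2}{\beta^2}\Big)a^2+\Big(\frac{M^2}{\mu\beta}+\frac{2M^2}{\beta^2}\Big)b^2-\frac{c^2}2.\end{aligned}$$
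With $\gamma=1/(4M^2)$ we also have $\gamma b_+^2\le\gamma b^2/2+c^2/2$. For large $\beta$, adding the two gives
$$a_+^2+\gamma b_+^2\le(1-2\kappa)(a^2+\gamma b^2).$$
The quantity $(a^2+\gamma b^2)^{1/2}$ defines $W$ in a) and $\|\theta-\theta'\|_*$ in b). Banach's theorem gives existence and Lipschitz continuity of $\theta(e)$.

Eliminating $v$ from $\theta=P_e(\theta)$ leaves the optimality condition of (4) with
$$q=Ze:=g_v(I-h_v)^{-1}e_v-\beta e_x.$$
For $e=\varepsilon(\theta^*,\xi)$, this triangular elimination is exactly (3). ∎

Let $\eta_j=m_j(\bar\Psi_j-\Psi(y_j))$ be the total noise of stage $j$, and set
$$Q=1+\sum_{j\le2K}\frac{\|\eta_j\|^2}{m_j},\qquad E_j=\sum_{i\le j}m_i\|y_i-\theta^*\|^2.$$
The next two results hold for every realization of the noise.

**Lemma 2.2.** *Under Assumptions 2.1 and 2.2, with $\beta$ as in Lemma 2.1 and $\delta\le\kappa/2$, we have $E_K\le CQ$.*

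*Proof.* For $j<K$, Lemma 2.1 gives $W(y_{j+1})\le(1-\kappa)W(y_j)+C\|\eta_j\|/m_j$. By convexity of the square,
$$\ell_{j+1}W(y_{j+1})^2\le(1-\kappa/2)\,\ell_jW(y_j)^2+C\|\eta_j\|^2/m_j.$$
Sum over $j$. ∎

The following proposition is the main step.

**Proposition 2.1.** *In the setting of Lemma 2.1, let $\rho$ and $\delta$ be small enough, and put $Q'=Q+E_K$. Then*
$$E_{2K}\le CQ',\qquad\Big\|u_{2K}-\theta\Big(\frac1N\sum_j\eta_j\Big)\Big\|\le\frac{CQ'}N.$$

*Proof.* Throughout, $j\ge K$. Let $e_j=z_j-\Psi_0(\theta_j)$, so that $u_j=P_{e_j}(\theta_j)$. Since $\Psi_0$ is affine,
$$n_je_j=\sum_{i\le j}\big(\eta_i+m_ir(y_i)\big).\tag{6}$$
Let $D_j=N\|u_j-\theta_j\|_*$. Jensen's inequality, Cauchy–Schwarz, (5) and $P_0(\theta^*)=\theta^*$ give
$$\|\theta_j-\theta^*\|^2\le\frac{2E_j}N,\qquad\|e_j\|\le\sqrt{\frac{2Q}N}+\frac{CE_j}N,\qquad D_j\le C\Big(\sqrt{N(Q+E_j)}+E_j\Big).\tag{7}$$

*Step 1: a recursion for the residual.* In this step, constants do not depend on $\rho$ or $\delta$. The update gives $\theta_{j+1}=\theta_j+\lambda_j(u_j-\theta_j)$ for some $\lambda_j\in(0,1]$. In particular, all $\theta_j$ lie in $\Theta$. Write
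$$u_{j+1}-\theta_{j+1}=[P_{e_{j+1}}(\theta_{j+1})-P_{e_j}(\theta_{j+1})]+[P_{e_j}(\theta_{j+1})-P_{e_j}(\theta_j)]+(1-\lambda_j)(u_j-\theta_j).$$
By (6), $n_{j+1}(e_{j+1}-e_j)=\eta_{j+1}+m_{j+1}(r(y_{j+1})-e_j)$. With $o_j=\|y_{j+1}-\theta_j\|\le\rho$, it follows that
$$D_{j+1}\le D_j-\kappa\lambda_jD_j+C\|\eta_{j+1}\|+Cm_{j+1}\big(\|e_j\|+\|\theta_j-\theta^*\|^2+o_j^2\big).$$
Put $c_j=\rho(1+\delta)^{2K-j-1}$ and $\alpha_j=\min\{1,D_j/c_j\}$. For $j<2K$ we have $c_j=\rho\ell_{j+1}$ and
$$\lambda_jD_j\asymp m_{j+1}o_j=\min\{\rho m_{j+1},\ n_{j+1}\|u_j-\theta_j\|\}\asymp c_j\alpha_j.$$
For small $\rho$, the term $Cm_{j+1}o_j^2\le C\rho\, m_{j+1}o_j$ is thus absorbed by half of $\kappa\lambda_jD_j$. Using (7), we obtain $\kappa_1\in(0,1]$, independent of $\delta$, such that
$$D_{j+1}\le D_j-\kappa_1c_j\alpha_j+b_j,\qquad b_j=C\|\eta_{j+1}\|+Cm_{j+1}\Big(\sqrt{Q/N}+E_j/N\Big).\tag{8}$$

*Step 2: a merit function.* Take $\delta\le\kappa_1/2$ and define
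$$\mathcal H_j=\max_{0\le\alpha\le1}\,(2\alpha D_j-\alpha^2c_j).$$
The maximum is attained at $\alpha_j$. Let $\alpha=\alpha_{j+1}$. By (8), the bound $c_{j+1}\ge(1-\delta)c_j$, and strong concavity,
$$\mathcal H_{j+1}\le\mathcal H_j-c_j(\alpha-\alpha_j)^2-2\kappa_1c_j\alpha\alpha_j+\delta c_j\alpha^2+2\alpha b_j.$$
Substitute $-2\alpha\alpha_j=(\alpha-\alpha_j)^2-\alpha^2-\alpha_j^2$ and apply Young's inequality to get
$$\mathcal H_{j+1}\le\mathcal H_j-\kappa_1c_j\alpha_j^2+\frac{2b_j^2}{\kappa_1c_j}.$$
Since $c_K\ge\rho\delta N/32$, (7) gives $\mathcal H_K\le D_K^2/c_K\le C(Q'+E_K^2/N)$. Summing, and using $m_{i+1}o_i^2\le Cc_i\alpha_i^2$, we find
$$\mathcal H_{j+1}+\sum_{i=K}^jm_{i+1}o_i^2\le C(Q'+E_j^2/N).\tag{9}$$

*Step 3: closing the estimate.* For $K\le i\le j$,
$$\|\theta_i-\theta_K\|^2\le\Big(\frac2N\sum_{l=K}^jm_{l+1}o_l\Big)^2\le\frac4N\sum_{l=K}^jm_{l+1}o_l^2.$$
Combine this with (7), (9) and $\|y_{i+1}-\theta^*\|\le o_i+\|\theta_i-\theta_K\|+\|\theta_K-\theta^*\|$. For some $C_1\ge1$,
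$$E_{j+1}\le C_1(Q'+E_j^2/N).$$

If $Q'\le N/(4C_1^2)$, induction gives $E_j\le2C_1Q'$ for all $j$. Then (9) gives $2D_{2K}\le\mathcal H_{2K}+c_{2K}\le CQ'$.

If $Q'>N/(4C_1^2)$, then $o_i\le1$ gives $\|y_{i+1}-\theta^*\|\le2+\|\theta_K-\theta^*\|$. Hence $E_{2K}\le C(N+E_K)\le CQ'$, and (7) again gives $D_{2K}\le CQ'$.

Finally, contraction yields $\|u_{2K}-\theta(e_{2K})\|_*\le D_{2K}/(\kappa N)$. By (6), $e_{2K}$ is within $CE_{2K}/N$ of $N^{-1}\sum_j\eta_j$. ∎

We also need a standard type of concentration bound, which we prove for completeness.

**Lemma 2.3.** *Let $d_1,\dots,d_m$ be vector martingale differences whose conditional $\psi_2$-norms are bounded by predictable numbers $s_k$. Let $t\ge0$.*

*a) If all $s_k\le1$, then $\mathbb P(\|\sum d_k\|>1+3\sum s_k^2+t)\le e^{-t}$.*

*b) If all $s_k$ equal a constant $s$, then $\mathbb P(\|\sum d_k\|^2>16s^2m(1+t))\le e^{-t}$.*

*Proof.* The function $\phi(z)=(1+\|z\|^2)^{1/2}$ and its gradient are 1-Lipschitz. Its increment $Y$ along step $k$ therefore satisfies $|Y|\le\|d_k\|$ and, conditionally, $\mathbb EY\le\mathbb E\|d_k\|^2/2$. Using $e^Y\le1+Y+Y^2e^{|Y|}/2$ and $u^2e^u\le\frac32e^{u^2}$, we get
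$$\mathbb Ee^Y\le1+\mathbb E\|d_k\|^2e^{\|d_k\|}\le1+3s_k^2.$$
So $\exp(\phi(\sum d_k)-3\sum s_k^2)$ is a supermartingale, which proves a).

For b), if $1+t\le m$, apply a) to $s^{-1}\sqrt{(1+t)/m}\,d_k$. Otherwise use $\|\sum d_k\|^2\le m\sum\|d_k\|^2$ and $\mathbb E\exp(\sum\|d_k\|^2/s^2)\le2^m$. ∎

**Theorem 2.1.** *Let Assumptions 2.1–2.3 hold. Choose $\beta$ large enough and then $\rho,\delta$ small enough, independently of $N$. The following hold for all $N\ge2$ and $t\ge0$.*

***(a)*** $\mathbb E\|x^N-S(\bar\zeta_N)\|\le C\log N/N$.

***(b)*** *For sub-Gaussian noise, $\|x^N-S(\bar\zeta_N)\|\le C(\log N+t)/N$ with probability at least $1-e^{-t}$.*

***(c)*** *In addition to (b), suppose that $X$ is bounded, $J_i=\nabla G_i$, and the maps $J_i(\cdot,\xi)$, $i\ge1$, and $G_i(\cdot,\xi)$, $i\ge2$, are almost surely $L$-Lipschitz. With probability at least $1-e^{-t}$, every stationary point $\hat x^N$ of (2) satisfies*
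$$\|x^N-\hat x^N\|\le C\,\frac{\log N+t}N.$$
*In (c), $C$ also depends on the dimensions and the diameter of $X$.*

*Proof.* Let $j(k)$ be the stage containing round $k$, and let
$$\mathcal M=\sum_{k=1}^N[\varepsilon(y_{j(k)},\xi_k)-\varepsilon(\theta^*,\xi_k)].$$
Lemmas 2.1 and 2.2 and Proposition 2.1 give
$$\|x^N-S(\bar\zeta_N)\|\le C(Q+\|\mathcal M\|)/N,\qquad E_{2K}\le CQ.\tag{10}$$
By (5), $\mathbb EQ\le CK$ and $\mathbb E\|\mathcal M\|^2\le C\,\mathbb EE_{2K}\le CK$. This proves (a).

For (b), Lemma 2.3 b) shows that $\exp(\|\eta_j\|^2/(32\sigma'^2m_j))$ has conditional mean at most 4. Hence $\mathbb E\exp((Q-1)/(32\sigma'^2))\le4^{2K}$, and $Q\le C(K+t)$ outside an event of probability $e^{-t}/2$. Lemma 2.3 a), applied to $\mathcal M/\sigma'$, gives $\|\mathcal M\|\le C(1+E_{2K}+t)$ outside another such event. Now use (10).

For (c), let $\tau^2=(\log N+t)/N$. Since $X$ is bounded, we may assume that $\tau$ is below a small constant. The map $\bar\varepsilon=N^{-1}\sum_k\varepsilon(\cdot,\xi_k)$ is $C$-Lipschitz. Take a $1/N$-net of
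$$\mathcal B=\{(x,v)\in\Theta:\|v-V(x)\|\le1\}$$
with at most $N^C$ points. By (5), Lemma 2.3 b) and a union bound, with probability at least $1-e^{-t}$, all $\theta\in\mathcal B$ satisfy
$$\|\bar\varepsilon(\theta)\|\le C\tau,\qquad\|\bar\varepsilon(\theta)-\bar\varepsilon(\theta^*)\|\le C\tau\|\theta-\theta^*\|+C/N.$$

Let $\hat v$ collect the vectors $w_i,p_i$ of the sample problem (2) at $\hat x^N$. Induction over the blocks gives $\|\hat v-V(\hat x^N)\|\le C\tau\le1$. So $\hat\theta=(\hat x^N,\hat v)$ lies in $\mathcal B$ and $\pi_R$ is inactive there. Stationarity then reads
$$\hat\theta=\Pi\big(\Psi(\hat\theta)+\bar\varepsilon(\hat\theta)\big).$$
Lemma 2.1 a) gives $\|\hat\theta-\theta^*\|\le C\tau$. The same equation says that $\hat\theta=\theta(e)$ with $e=\bar\varepsilon(\hat\theta)+r(\hat\theta)$, and $\|e-\bar\varepsilon(\theta^*)\|\le C\tau^2$. Therefore $\|\hat x^N-S(\bar\zeta_N)\|\le C\tau^2$. Combine this with (b), replacing $t$ by $t+1$. ∎

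**Corollary 2.1.** *In the setting of Theorem 2.1:*

***(a)*** *If $S$ is directionally differentiable at $0$, then $\sqrt N(x^N-x^*)$ converges in law to $S'(0;Y)$, where $Y\sim\mathcal N(0,\Sigma)$. This covers every polyhedral $X$, with or without strict complementarity.*

***(b)*** *Suppose the noise is sub-Gaussian and $\|S(q)-x^*+Bq\|\le C'\|q\|^2$ for some matrix $B$. (If $x^*$ is interior, this holds with $B=H^{-1}$.) Let $U$ be a matrix for which $\Sigma_U=UB\Sigma B^\top U^\top$ is nonsingular. Then, with $C''$ independent of $N$,*
$$\sup_{A\text{ convex}}\Big|\mathbb P\big(\sqrt N\,U(x^N-x^*)\in A\big)-\mathcal N(0,\Sigma_U)(A)\Big|\le C''\frac{\log N}{\sqrt N}.$$

*Proof.* A directionally differentiable Lipschitz map is Hadamard directionally differentiable. So (a) follows from Theorem 2.1(a) and the delta method. For polyhedral $X$, the map $S$ is piecewise affine.

For (b), take $t=\log N$ in Theorem 2.1(b), and in Lemma 2.3 b) applied to $\bar\zeta_N$. With probability at least $1-2/N$, the vector $\sqrt N\,U(x^N-x^*)$ is within $\mathcal O(\log N/\sqrt N)$ of $-\sqrt N\,UB\bar\zeta_N$.

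After standardization, two known facts in $\mathbb R^d$ finish the proof. For centered i.i.d. vectors $Y_k$ with identity covariance, the law of $N^{-1/2}\sum Y_k$ differs from the standard Gaussian on convex sets by at most $400d^{1/4}\mathbb E\|Y_1\|^3/\sqrt N$ [5]. The points within distance $s$ of the boundary of a convex set have standard Gaussian measure at most $8d^{1/4}s$ [4]. ∎

The global condition in Assumption 2.2 can be removed if an asymptotic statement suffices. Note that for $j\le K$, the point $y_j$ does not depend on $N$. These points therefore form a single infinite sequence.

**Theorem 2.2.** *Keep the hypotheses of Theorem 2.1 except Assumption 2.2(ii). Suppose $X$ is bounded and (1) has finitely many stationary points. Then the above sequence converges almost surely to $(x^\infty,V(x^\infty))$, with $x^\infty$ stationary. Moreover,*
$$\mathbf 1\{x^\infty=x^*\}\,\|x^N-S(\bar\zeta_N)\|=\mathcal O_{\mathbb P}(\log N/N).$$

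*Proof.* For a step $\theta_+=\Pi(\Psi(\theta)+e)$, put $b=|v-V(x)|$ and $c=\|x_+-x\|$. Enlarging $M$ if needed, the projection inequality and smoothness give
$$F(x_+)\le F(x)-(\beta-M/2)c^2+(Mb+\beta\|e\|)c,\qquad b_+\le b/2+Mc+\|e\|.$$
For large $\beta$, it follows that
$$F(x_+)+b_+^2\le F(x)+b^2-b^2/4-c^2+C\|e\|^2.$$
The errors $e=\eta_j/m_j$ are almost surely square summable, because $\sum1/m_j<\infty$. Thus $b,c\to0$ and all accumulation points are stationary. There are finitely many of them and the steps vanish, so the sequence converges.

Assumption 2.2(i) implies the inequality in (ii) near $x^*$. On $\{x^\infty=x^*\}$, the proof of Lemma 2.2 therefore applies from some finite index on. It gives $E_K\le C_0+CQ$, for a finite random $C_0$ that does not depend on $N$. By Proposition 2.1, $Q'$ and $E_{2K}$ are $\mathcal O_{\mathbb P}(\log N)$ on this event. Stopping the martingale gives $\mathbb P(\|\mathcal M\|>s,\ E_{2K}\le s')\le Cs'/s^2$. Conclude by (10), with $Q'$ in place of $Q$. ∎

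## 3 Lower Bounds for Online Algorithms

Let $\mathcal C$ be the following class of scalar problems. The feasible set is $X=[-2,2]$. The inner levels are identity maps with exact oracles. At the outer level,
$$f_1'(y)=y-a-\psi(y-a),\qquad G_1(y,\xi)=f_1(y)+y\xi,\qquad J_1=\nabla G_1,\qquad\xi\sim\mathcal N(0,1),$$
where $|a|\le\frac12$, $|\psi|\le\frac12$, $|\psi'|\le\frac12$ and $|\psi''|\le2$.

Here $|x^*|\le1$, $f_1''\in[\frac12,\frac32]$ and $\zeta=\xi$. All conclusions of Theorem 2.1 and Corollary 2.1 thus hold uniformly over $\mathcal C$, with one choice of parameters. In this section, $c,c_1,C$ are positive absolute constants and $\Phi$ is the standard normal distribution function.

Fix an algorithm and $a$. Let $\mathbb P_0$ and $\mathbb P_\psi$ be the laws of its transcript, including its internal randomness, on the instances $(a,0)$ and $(a,\psi)$. Write the outer query in round $k$ as $a+t_k$ and the response as $t_k+\xi_k$. This defines $\xi_k$ as a function of the transcript. The actual noise is $\xi_k$ under $\mathbb P_0$ and $\xi_k+\psi(t_k)$ under $\mathbb P_\psi$.

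The likelihood ratio $\Lambda_n$ after $n$ rounds satisfies
$$\log\Lambda_n=-\sum_{k\le n}\psi(t_k)\xi_k-\frac{I_n}2,\qquad I_n=\sum_{k\le n}\psi(t_k)^2.$$
Since $I_k$ is predictable, stopping and Chebyshev's inequality give
$$\mathbb P_0(I_n\le v,\ |\log\Lambda_n|>9)\le v/64\qquad(0<v\le1).\tag{11}$$
Put $\bar\xi_n=n^{-1}\sum_{k\le n}\xi_k$ and
$$\Gamma_n=\psi(-\bar\xi_n)-\frac1n\sum_{k\le n}\psi(t_k).$$
This quantity measures how much the two instances disagree about the SAA solution, given the same transcript.

**Lemma 3.1.** *If $\mathbb E|x^n-\hat x^n|\le\epsilon$ on both instances, then for $0<v\le1$ and $\gamma>0$,*
$$\mathbb P_0\big(I_n\le v,\ |\Gamma_n|\ge\gamma,\ |\bar\xi_n|\le\tfrac12\big)\le v/64+3e^9\epsilon/\gamma.$$

*Proof.* When $|\bar\xi_n|\le\frac12$, the first SAA solution is $\hat x_0=a-\bar\xi_n\in[-1,1]$. The derivative of the second SAA objective is $\frac32$-Lipschitz and equals $-\Gamma_n$ at $\hat x_0$. Its minimizer $\hat x_\psi$ is a root of that derivative or an endpoint of $X$. As $|\Gamma_n|\le1$, in either case $|\hat x_\psi-\hat x_0|\ge\frac23|\Gamma_n|$. By the triangle inequality,
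$$2\epsilon\ge\mathbb E_0\big[\min\{1,\Lambda_n\}\,|\hat x_\psi-\hat x_0|\big].$$
Now apply (11). ∎

All our perturbations are built from
$$\chi_s(t)=\frac{st}{\sqrt{s^2+t^2}},\qquad\text{which satisfies }|\chi_s(t)|\le\min\{s,|t|\}.$$
For $s\le\frac12$, direct differentiation shows that $s^2-\chi_s^2$, $s\chi_s$ and $\lambda\chi_s^2$ with $0\le\lambda\le1$ are admissible choices of $\psi$. The next lemma says that the early queries cannot all be close to the solution.

**Lemma 3.2.** *Let $\chi=\chi_{N^{-1/4}}$ and $n=\lfloor N/2\rfloor$, with $N$ large. For every algorithm there is an $a$ such that the event*
$$\mathcal E=\Big\{\sum_{k\le n}\chi(t_k)^2\ge c_1\log N\Big\}$$
*has $\mathbb P_0$-probability at least $1/16$.*

*Proof.* Let $h_k=1/(4\sqrt k)$, and let $q_k(a)$ be the probability that $|t_k|\ge h_k$ on the instance $(a,0)$. Before round $k$, the transcripts for $a$ and $a+2h_k$ have Kullback–Leibler divergence at most $1/8$. Pinsker's inequality gives $q_k(a)+q_k(a+2h_k)\ge1/2$. Integrating over $a\in[-\frac12,0]$ shows that $\int_{-1/2}^{1/2}q_k\ge1/8$.

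With sums over $\sqrt N\le k\le n$, put
$$Y=\sum k^{-1}\mathbf 1\{|t_k|\ge h_k\},\qquad\ell=\sum k^{-1}\ge\tfrac13\log N.$$
For some $a$ we have $\mathbb E_0Y\ge\ell/8$. Since $Y\le\ell$, this gives $\mathbb P_0(Y\ge\ell/16)\ge1/16$. Finally, $\chi(t)^2\ge1/(32k)$ whenever $|t|\ge h_k$ and $k\ge\sqrt N$. ∎

**Theorem 3.1.** *For every $T$, all sufficiently large $N$ and every online algorithm with $N$ rounds:*

***(a)*** $\displaystyle\sup_{\mathcal C}\ \mathbb E|x^N-\hat x^N|\ge c\,\frac{\log N}N$.

***(b)*** $\displaystyle\sup_{\mathcal C}\ \sup_z\big|\mathbb P(\sqrt N\,H(x^N-x^*)\le z)-\Phi(z)\big|\ge c\,\frac{\log N}{\sqrt N}$.

*Proof.* Take $a,\chi,n$ from Lemma 3.2. Put $\Delta=N^{-1/2}$ and $\psi=\Delta-\chi^2$. Then $0<\psi\le\Delta$, so $I_N\le1$.

For (a), the event $\mathcal E\cap\{|\bar\xi_N|\le8\Delta\}$ has $\mathbb P_0$-probability at least $3/64$. On it,
$$\Gamma_N=\frac1N\sum_k\chi(t_k)^2-\chi(\bar\xi_N)^2\ge\frac{c_1\log N-64}N.$$
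Apply Lemma 3.1 with $v=1$.

For (b), we show that the two transcripts are harder to tell apart than the two limiting Gaussians. Since $\psi^2\le\Delta^2-\Delta\chi^2$,
$$I_n\le n/N-c_1\Delta\log N\quad\text{on }\mathcal E.\tag{12}$$
For a standard normal $Y$, define the put-option function [6]
$$\mathcal P(l,v)=\mathbb E\big(1-l\,e^{\sqrt vY-v/2}\big)_+.$$
A Gaussian integration gives $\mathcal P(1,1)=2\Phi(\frac12)-1$ and
$$\partial_v\mathcal P(l,v)=\frac1{2\sqrt v}\,\Phi'\Big(\frac{\log l-v/2}{\sqrt v}\Big)>0.$$
For predictable $v\ge0$, the conditional $\mathbb P_0$-mean of $\mathcal P(\Lambda_k,v)$ is $\mathcal P(\Lambda_{k-1},v+\psi(t_k)^2)$. Hence $\mathcal P(\Lambda_k,1-I_k)$ is a martingale. Because $\psi^2\le1/N$, the process $\mathcal P(\Lambda_k,1-k/N)$ is a supermartingale. Therefore
$$\begin{aligned}\mathrm{TV}(\mathbb P_0,\mathbb P_\psi)=\mathbb E_0\mathcal P(\Lambda_N,0)&\le\mathbb E_0\mathcal P(\Lambda_n,1-n/N)\\&=\mathcal P(1,1)-\mathbb E_0\int_{1-n/N}^{1-I_n}\partial_v\mathcal P(\Lambda_n,v)\,dv.\end{aligned}$$
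The integral is always nonnegative, and its range lies in $[\frac12,1]$. By (11), the event $\mathcal E\cap\{|\log\Lambda_n|\le9\}$ has probability at least $3/64$. On that event the integrand is at least $c$. With (12), we obtain
$$\mathrm{TV}(\mathbb P_0,\mathbb P_\psi)\le2\Phi(\tfrac12)-1-c\Delta\log N.\tag{13}$$

The first instance has $x^*=a$ and $H=1$. In the second, $t^*=x^*-a$ solves $t^*=\psi(t^*)$, so $t^*=\Delta+\mathcal O(\Delta^2)$. Since $|\psi'(t)|\le2|t|$, it has $H=1+\mathcal O(\Delta)$.

Suppose both normal approximation errors are at most $\epsilon$. Comparing the two probabilities of $\{x^N\le a+\Delta/2\}$ gives
$$\mathrm{TV}(\mathbb P_0,\mathbb P_\psi)\ge2\Phi(\tfrac12)-1-2\epsilon-C\Delta.$$
Together with (13), this proves (b). ∎

**Remark 1.** On $\mathcal C$, for $|x|<2$ we have $\mathbb P(\hat x^N\le x)=\Phi(\sqrt Nf_1'(x))$. A Taylor expansion shows that SAA has normal approximation error $\mathcal O(N^{-1/2})$, uniformly. The logarithm in (b) therefore separates online algorithms from SAA.

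Algorithm 1 uses the exact value of $N$. The last result shows that this is necessary.

**Theorem 3.2.** *Suppose an online algorithm reports a point $x^n$ after every round $n\in[N,2N]$ of a single run. For all sufficiently large $N$,*
$$\max_{N\le n\le2N}\ \sup_{\mathcal C}\ \mathbb E|x^n-\hat x^n|\ge cN^{-3/4}.$$

*Proof.* Suppose all these errors are at most $c_0N^{-3/4}$, for a sufficiently small constant $c_0$. Take $a=0$, $s=N^{-1/8}$ and $\chi=\chi_s$. Put
$$A=\sum_{k\le2N}\chi(t_k)^2,\qquad A_0=N^{1/4}/100.$$
Uniformly in $n\ge N$, we have $\mathbb P_0(|\bar\xi_n|>N^{-2/5})=o(1)$.

First, the queries must stay near the solution. For an integer $r\ge0$, take $\psi=8^{-r}\chi^2$. If $16^rA_0\le A<16^{r+1}A_0$ and $|\bar\xi_{2N}|\le N^{-2/5}$, then
$$I_{2N}\le64^{-r}s^2A\le4^{-r},\qquad|\Gamma_{2N}|\ge8^{-r}\Big(\frac A{2N}-N^{-4/5}\Big)\ge\frac{2^rN^{-3/4}}{400}.$$
Summing Lemma 3.1 over $r$ gives
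$$\mathbb P_0(A\ge A_0)\le1/48+Cc_0+o(1)\le1/32.\tag{14}$$

Second, the queries must cancel the accumulated noise. Take $\psi=s\chi$ and put $Y_n=\sum_{k\le n}(\xi_k+\chi(t_k))$. On $\{A<A_0\}$ we have $I_n\le1$. Since $|\chi(t)-t|\le|t|^3/(2s^2)$, we also have $|\Gamma_n+sY_n/n|\le1/N$ when $|\bar\xi_n|\le N^{-2/5}$. Lemma 3.1 with $\gamma=N^{-3/4}/400$ gives, for each $n\in[N,2N]$,
$$\mathbb P_0\big(A<A_0,\ |Y_n|\ge N^{3/8}/100\big)\le1/32.\tag{15}$$

These two requirements conflict. The interval $(N,2N]$ contains at least $N^{1/4}/2$ disjoint blocks of $b=\lceil N^{3/4}\rceil$ consecutive rounds. For one of them, say $\mathcal I$,
$$\mathbb E_0\Big[\mathbf 1\{A<A_0\}\sum_{k\in\mathcal I}\chi(t_k)^2\Big]\le\frac1{50},\quad\text{so}\quad\mathbb P_0\Big(A<A_0,\ \sum_{k\in\mathcal I}\chi(t_k)^2\ge0.64\Big)\le\frac1{32}.$$
Combine this with (14), and with (15) at the two ends of $\mathcal I$. By Cauchy–Schwarz, with probability at least $7/8$,
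$$\Big|\sum_{k\in\mathcal I}\xi_k\Big|\le0.02N^{3/8}+0.8\sqrt b<\sqrt b.$$
But this sum has law $\mathcal N(0,b)$, so the probability is at most $2\Phi(1)-1<0.69$. This is a contradiction. ∎

## 4 Concluding remarks

At a nondegenerate solution, working online costs exactly the order $\log N/N$ in distance to the SAA solution, and $\log N/\sqrt N$ in normal approximation. Neither the exponent nor the power of the logarithm depends on the number of levels.

These guarantees concern Algorithm 1 rather than the algorithms of [3], and they need more regularity than a stationarity bound does. The constants depend on $T$, and the tuning parameters depend on the problem constants. We have not proved an upper bound matching Theorem 3.2. It also remains open whether higher-order smoothness removes the logarithm.

## References

[1] S. Arnold, P.-A. Manzagol, R. Babanezhad, I. Mitliagkas, N. Le Roux. Reducing the variance in online optimization by transporting past gradients. NeurIPS, 2019.

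[2] F. Bach, E. Moulines. Non-asymptotic analysis of stochastic approximation algorithms for machine learning. NeurIPS, 2011.

[3] K. Balasubramanian, S. Ghadimi, A. Nguyen. Stochastic multi-level composition optimization algorithms with level-independent convergence rates. arXiv:2008.10526.

[4] K. Ball. The reverse isoperimetric problem for Gaussian measure. Discrete Comput. Geom., 1993.

[5] V. Bentkus. On the dependence of the Berry–Esseen bound on dimension. J. Statist. Plann. Inference, 2003.

[6] F. Black, M. Scholes. The pricing of options and corporate liabilities. J. Polit. Econ., 1973.

[7] B. Butyrin, E. Moulines, A. Naumov, S. Samsonov. Sharp Gaussian approximation for Polyak–Ruppert averaged linear stochastic approximation. arXiv:2611.15442.

[8] R. Byrd, G. Chin, J. Nocedal, Y. Wu. Sample size selection in optimization methods for machine learning. Math. Program., 2012.

[9] D. Davis, D. Drusvyatskiy, L. Jiang. Asymptotic normality and optimality in nonsmooth stochastic approximation. Ann. Statist., 2024.

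[10] D. Dentcheva, S. Penev, A. Ruszczyński. Statistical estimation of composite risk functionals and risk optimization problems. Ann. Inst. Statist. Math., 2017.

[11] J. Duchi, F. Ruan. Asymptotic optimality in stochastic optimization. Ann. Statist., 2021.

[12] Y. Ermoliev, V. Norkin. Sample average approximation method for compound stochastic optimization problems. SIAM J. Optim., 2013.

[13] R. Frostig, R. Ge, S. Kakade, A. Sidford. Competing with the empirical risk minimizer in a single pass. COLT, 2015.

[14] S. Ghadimi, A. Ruszczyński, M. Wang. A single timescale stochastic approximation method for nested stochastic optimization. SIAM J. Optim., 2020.

[15] S. Jasin. Reoptimization and self-adjusting price control for network revenue management. Oper. Res., 2014.

[16] W. Jiang, R. Yan, S. Yang, Y. Wan, L. Zhang, Z. Li. Optimal momentum methods for stochastic multilevel compositional optimization. arXiv:2610.01572.

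[17] K. Khamaru. Stochastic optimization with constraints: a non-asymptotic instance-dependent analysis. arXiv:2404.00042.

[18] T. L. Lai, H. Robbins. Adaptive design and stochastic approximation. Ann. Statist., 1979.

[19] B. Polyak, A. Juditsky. Acceleration of stochastic approximation by averaging. SIAM J. Control Optim., 1992.

[20] A. Ruszczyński. A stochastic subgradient method for nonsmooth nonconvex multi-level composition optimization. arXiv:2001.10669.

[21] Q.-M. Shao, Z.-S. Zhang. Berry–Esseen bounds for multivariate nonlinear statistics with applications to M-estimators and stochastic gradient descent algorithms. Bernoulli, 2022.

[22] A. Shapiro. Asymptotic properties of statistical estimators in stochastic programming. Ann. Statist., 1989.

[23] M. Sheshukova, S. Samsonov, D. Belomestny, E. Moulines, Q.-M. Shao, Z.-S. Zhang, A. Naumov. Gaussian approximation and multiplier bootstrap for stochastic gradient descent. arXiv:2502.06719.

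[24] Z. Zhang, G. Lan. Optimal algorithms for convex nested stochastic composite optimization. arXiv:2011.10076.

[25] S. Zhao, Y. Liu. Distributed stochastic compositional optimization problems over directed networks. arXiv:2203.11074.
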